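# Nonparametric detection of an atom in the spectral measure of an extreme value distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a sample from a bivariate distribution with continuous marginals in a max-domain of attraction, and suppose that the limit model is accurate in total variation on the joint tail region of level $k/n$. Under standard conditions the spectral measure is estimated at rate $k^{-1/2}$, whether the marginals are fitted by generalised Pareto tails or removed by ranking. We show that this equivalence of rates does not extend to the fine structure of the measure. The problem is to detect an atom, in an interior direction, on top of a spectral density that is locally bounded and Hölder continuous of order $1/2$. If the marginal tails are exactly generalised Pareto, with unknown parameters, the smallest detectable mass is of order $1/k$. Without this assumption it is of order $k^{-3/4}$ if the direction is given and $k^{-3/4}(\log k)^{1/4}$ if it is not. These lower bounds hold for all tests and are attained by a rank test. In dimension three the two orders become $1/k$ and $\log k/(k\log\log k)$, and in higher dimensions both are $1/k$.

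*AMS subject classifications.* Primary 62G32, 62G10; secondary 62C20, 62G30, 60G70.
*Key words and phrases.* Detection boundary, minimax lower bound, multivariate extremes, ranks, spectral measure.

## 1 Introduction

Before the dependence between extremes can be studied, the marginals have to be put on a common scale. One can fit generalised Pareto tails, or one can pass to ranks. Ranks need no model for the marginals, and for estimating the spectral distribution function they cost nothing in rate. In this paper we determine how far this can be carried, by finding the order of the smallest atom of the spectral measure that remains visible. We first recall the setting.

Let $(\mathcal X_i,\mathcal Y_i)$, $i=1,\dots,n$, be i.i.d. with distribution function $F$ in a max-domain of attraction, with continuous marginals $F_1,F_2$ and extreme value indices $\gamma_1,\gamma_2$. Let $P$ be the law of $(X_i,Y_i)=(1-F_1(\mathcal X_i),1-F_2(\mathcal Y_i))$. As $t\downarrow0$, the measure $t^{-1}P(t\,\cdot)$ converges to a homogeneous measure $\Lambda$, and the spectral measure is given by
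$$\Phi([0,\theta])=\Lambda\{x\wedge y\le1,\ y\le x\tan\theta\}.$$
We describe a direction by $z=\log(y/x)=\log\tan\theta$. On $(0,\infty)^2$ we then have
$$\Lambda=dx\,\mu(dz), \tag{1}$$
where $\mu$ is the image of $(1\wedge\tan\theta)\Phi(d\theta)$. Atoms of $\Phi$ in $(0,\pi/2)$ correspond to atoms of $\mu$.

Let $k\to\infty$ and $k/n\to0$. Einmahl, de Haan and Sinha (1997) estimate $\Phi$ after fitting six marginal parameters. Einmahl, de Haan and Piterbarg (2001) use ranks instead. Their estimator $\hat\Phi$ is always consistent, and $\sqrt k(\hat\Phi-\Phi)$ is asymptotically Gaussian if $\Lambda$ has a continuous density and the bias is small. An atom, as produced by a common shock, is the simplest violation of the density assumption. We ask how far below $k^{-1/2}$ its mass can be before it becomes undetectable. Under the conditions of Section 2, the answer is as follows.

| dimension | marginals | direction given | direction unknown |
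|---|---|---|---|
| 2 | generalised Pareto tails | $k^{-1}$ | $k^{-1}$ |
| 2 | unrestricted | $k^{-3/4}$ | $k^{-3/4}(\log k)^{1/4}$ |
| 3 | unrestricted | $k^{-1}$ | $k^{-1}\log k/\log\log k$ |
| $\ge4$ | unrestricted | $k^{-1}$ | $k^{-1}$ |

Thus dispensing with a marginal model costs a power of $k$, and it does so only in two dimensions.

The second line can be understood informally. Ranking spreads an atom over an arc of length $k^{-1/2}$. The other observations in this arc number about $\sqrt k$, with fluctuations of order $k^{1/4}$, and a search over all arcs costs a further factor $\sqrt{\log k}$. However, neighbouring observations have almost the same ranking error: along the ray, the error moves like a Brownian motion. One may therefore hope to follow it and undo the spreading. We prove that this gains a factor $(\log k)^{1/4}$ when the direction is unknown, and that no method gains more.

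Refinements of the theory of $\hat\Phi$ are in Einmahl and Segers (2009), Clémençon et al. (2023) and Lhaut and Segers (2023). Drees and Huang (1998) give the best attainable rate for the stable tail dependence function. Purely discrete spectral measures are treated by Einmahl, Krajina and Segers (2012), Zhang et al. (2023) and Deng, Tang and Bai (2024). We know of no earlier detection boundary for an atom with unknown marginals. The exponent $3/4$ is familiar from the Bahadur representation (Kiefer (1967)), but there it describes the remainder of one particular statistic. The closest testing problem we know is that of Pinsky (2006), where an increasing subsequence, not tied to a line, is planted in a uniform permutation.

Several of our tools are borrowed. The second moment method for mixtures is standard (Ingster and Suslina (2003)), and we expand the second moment as is done for directed polymers (Alberts, Khanin and Quastel (2014)). Searching over paths follows Arias-Castro, Donoho and Huo (2006) and Arias-Castro et al. (2008). The reduction to order-invariant procedures by Ramsey's theorem follows Moran, Snir and Manber (1985).

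Section 2 contains the results, and Sections 3 and 4 contain the main proofs. In Section 5 we derive rates in terms of $n$.

## 2 Main Results

Put $t=k/n$. Fix $L>0$, a compact interval $I$, which may be a single point, and $b$ with $I\subset[-b+3,b-3]$. We use two conditions.

**Condition 1** *For all Borel sets $A\subset[0,t]^2$ we have $t^{-1}|P(A)-\Lambda(A)|\le\kappa$.*

**Condition 2** *On $[-b,b]$ the measure $\mu$ has a density $f$ with $0\le f\le L$ and $|f(z)-f(z')|\le L|z-z'|^{1/2}$.*

Let $\mathcal H_0(\kappa)$ consist of all $F$ as in Section 1 that satisfy both conditions. Let $\mathcal H_1(\alpha,\kappa)$ consist of those $F$ that satisfy Condition 1 and for which $\mu-a\delta_\zeta$ satisfies Condition 2 for some $a\ge\alpha$ and $\zeta\in I$. Define
$$\mathcal R_n(\alpha,\kappa)=\inf_T\Big\{\sup_{\mathcal H_0(\kappa)}\mathrm E\,T+\sup_{\mathcal H_1(\alpha,\kappa)}\mathrm E(1-T)\Big\},$$
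where $T$ runs over all measurable $[0,1]$-valued functions of the whole sample. We call $\alpha_k$ the *detection boundary* if for every $\varepsilon>0$ there are $0<c<c'<\infty$ such that
$$\liminf_{n\to\infty}\mathcal R_n(c\alpha_k,0)\ge1-\varepsilon,\qquad \limsup_{n\to\infty}\mathcal R_n(c'\alpha_k,L\alpha_k)\le\varepsilon. \tag{2}$$
So the lower bound must hold with no bias at all, while the upper bound must tolerate a bias of the order of the boundary. Throughout, $\|\cdot\|$ is the total variation distance and $C$ is a constant that may change from line to line.

We record one fact about ranks. Put $\tau_0=e^{-b}t/4$. Let $\hat F_1,\hat F_2$ be empirical distribution functions of at least $\lfloor n/3\rfloor$ of the $X_i$ and of the $Y_i$, respectively. Write $\hat x=\hat F_1(x)$, $\hat y=\hat F_2(y)$ and $\hat z=\log(\hat y/\hat x)$. By Doob's inequality for the martingale $(\hat F_j(x)-x)/(1-x)$, the event
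$$\Omega_1=\Big\{\sup_{x\le t}|\hat F_j(x)-x|\le R_0t/\sqrt k,\ j=1,2\Big\}$$
has probability at least $1-\varepsilon$ for a suitable $R_0$. Suppose that $x$ or $\hat x$ lies in $[\tau_0,2\tau_0]$, and that $z$ or $\hat z$ is within distance 1 of $I$. Then on $\Omega_1$, for large $n$ and an integer $R_1=R_1(R_0,b)$,
$$(x,y)\in[0,t]^2,\qquad |\hat x/x-1|\vee|\hat y/y-1|\vee|\hat z-z|\le R_1/\sqrt k. \tag{3}$$

We begin with the semi-parametric benchmark.

**Theorem 1** *Restrict both hypotheses to marginals with*
$$F_j^{\leftarrow}(1-x)=m_j+s_j\frac{x^{-\gamma_j}-1}{\gamma_j},\qquad 0<x\le t,\ j=1,2, \tag{4}$$
*where the six parameters are unknown. Then the detection boundary is $1/k$.*

**Proof.** Keep the observations with $\hat x\in[\tau_0,2\tau_0]$ and with $\hat z$ within distance 1 of $I$. Let $S$ be the largest number of them that lie on a single curve $x\mapsto(q_1(x),q_2(xe^\zeta))$, where $q_1,q_2$ have the form (4).

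These curves have seven parameters. The 8-tuples of points on a common curve form a smooth image of an open subset of $\mathbb R^{15}$, which is a null set in $\mathbb R^{16}$. Under $\mathcal H_0(L/k)$, the singular part of $P$ on $[0,t]^2\cap\{|z|\le b\}$ has mass at most $L/n$. By (3) and Markov's inequality, $S\le7+L/\varepsilon$ with probability at least $1-2\varepsilon$.

Under $\mathcal H_1(\alpha,\kappa)$, the number of $(X_i,Y_i)$ on the segment $\{(x,xe^\zeta):5\tau_0/4\le x\le7\tau_0/4\}$ is binomial with mean at least
$$k(\alpha e^{-b}/8-\kappa). \tag{5}$$
On $\Omega_1$ all of them are kept. This proves the upper bound.

The laws $P_0,P_\zeta$ constructed in A.1 below satisfy $n\|P_\zeta-P_0\|\le Ck\alpha$. Giving both the same generalised Pareto marginals proves the lower bound. □

We now turn to unrestricted marginals. Put $J=1$ if $I$ is a point and $J=\lceil\log k\rceil$ otherwise, and let
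$$w=(kJ)^{-1/2},\qquad \alpha_k=\sqrt{Jw/k}=J^{1/4}k^{-3/4}. \tag{6}$$

To define the test, take three disjoint subsamples of size $n_0=\lfloor n/3\rfloor$. Compute $\hat F_1$ from the first and $\hat F_2$ from the second. Let $\hat N(D)$ be the number of observations in the third with $(\hat F_1(X_i),\hat F_2(Y_i))\in D$. This depends only on the ranks.

Split $[\tau_0,2\tau_0)$ into $J$ intervals $B_j=[x_j,x_{j+1})$ of equal length. Define cells and tubes by
$$D_{j,v}=\{(x,y):x\in B_j,\ vw\le z<(v+1)w\},\qquad D(u)=\bigcup_{j=1}^JD_{j,u_j},\quad u\in\mathbb Z^J.$$
Given an integer $R$, call $u$ *admissible* if
$$w^{-1}\mathrm{dist}(u_1w,I)+\sum_{j<J}|u_{j+1}-u_j|\le RJ,$$
and put $u_j^+=u_j+3RJ$. The test rejects when
$$\max_{u\text{ admissible}}\big\{\hat N(D(u))-\hat N(D(u^+))\big\}>Mk\alpha_k. \tag{7}$$

**Theorem 2** *The detection boundary is $k^{-3/4}$ if $I$ is a point and $k^{-3/4}(\log k)^{1/4}$ otherwise. The upper bound in (2) is attained by the rank test (7), with $R$ and $M$ depending only on $\varepsilon,L,b,I$. The lower bound remains true if $F_2$ and $\gamma_1$ are known and the null hypothesis is reduced to one known $P$, which may be any of the laws $P_0$ in A.1.*

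In dimension $d$ put $z=(\log(x_2/x_1),\dots,\log(x_d/x_1))$, so that $\Lambda=dx_1\,\mu(dz)$ on $(0,\infty)^d$. Let $I\subset[-b+3,b-3]^{d-1}$ be a point or a non-degenerate cube, and read Conditions 1 and 2 on $[0,t]^d$ and $[-b,b]^{d-1}$.

**Theorem 3** *Let $d\ge3$. The detection boundary is $\log k/(k\log\log k)$ if $d=3$ and $I$ is a cube. It is $1/k$ in all other cases.*

The theorems give exact orders. We do not identify sharp constants.

## 3 Proof of Theorem 2

**A.**

We first prove the lower bound. Put $\alpha=c\alpha_k$ with $c\le1$, and $\tau=e^bt$. The constants $C$ do not depend on $c$.

**A.1.**

We construct the hypotheses. Let $f$ be a positive, locally Lipschitz probability density on $\mathbb R$ that satisfies Condition 2 with constant $L/2$, and suppose that
$$\int e^{-z}f(z)\,dz=1,\qquad \int\frac{(f(z-u)-f(z))^2}{f(z)}\,dz\le Cu^2\quad(|u|\le1). \tag{8}$$
An example is the normal density with mean $s^2/2$ and large variance $s^2$, which gives the Hüsler–Reiss model.

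Let $g$ be a Lipschitz probability density supported in $[-1,1]$ with $\int e^{-z}g(z)dz=1$. For $\zeta\in I$ put
$$\psi_\zeta=\delta_\zeta-g(\cdot-\zeta),\qquad \mu_\zeta=f+\alpha\psi_\zeta.$$
For large $n$, $\mu_\zeta$ is a probability measure, $\int e^{-z}d\mu_\zeta=1$, and $\mu_\zeta-\alpha\delta_\zeta$ satisfies Condition 2. Let $\Lambda_0$ and $\Lambda_\zeta$ correspond to $f$ and $\mu_\zeta$ through (1). The subscript 0 always refers to the null hypothesis.

Let $M_0$ be the restriction of $\Lambda_0$ to $\{x\wedge y\le y_0\}$, where $y_0\in[1/2,1]$ makes the total mass one. Its marginals are continuous and agree with Lebesgue measure on $[0,1/2]$. Define
$$M'_\zeta=M_0+\alpha1_{\{x\le\tau\}}\,dx\,\psi_\zeta(dz),\qquad M_\zeta=M'_\zeta-\frac\alpha\tau1_{\{\tau<x\le2\tau\}}h_\zeta(y)\,dx\,dy,$$
where $h_\zeta(y)=\int e^{-z}1_{\{y\le\tau e^z\}}\psi_\zeta(dz)$.

The function $\alpha h_\zeta$ is the $y$-marginal density of $M'_\zeta-M_0$. Moreover $h_\zeta$ is bounded, has integral zero and vanishes outside $[t,e^b\tau]$. On $(\tau,2\tau]\times[t,e^b\tau]$ the density $f(z)/y$ of $M_0$ is at least $1/(C\tau)$. Hence $M_\zeta$ is a probability measure with the same marginals as $M_0$, and $\|M_\zeta-M_0\|\le C\alpha\tau$. Its chi-square divergence from $M'_\zeta$ is at most $C\alpha^2\tau$, so
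$$\|M_\zeta^{\otimes n}-(M'_\zeta)^{\otimes n}\|\le C\alpha\sqrt k\to0. \tag{9}$$

Let $P_0,P_\zeta$ be the copulas of $M_0,M_\zeta$. They agree with $M_0,M_\zeta$ on $[0,1/2]^2$, and therefore with $\Lambda_0,\Lambda_\zeta$ on $[0,t]^2$. Combined with any continuous marginals in a domain of attraction, they give members of $\mathcal H_0(0)$ and $\mathcal H_1(\alpha,0)$. We draw $\zeta$ uniformly from $I$.

**A.2.**

Next we show that, in the worst case, the values of the $\mathcal X_i$ add nothing to their ranks.

**Lemma 1** *Let $\mathbf P_0,\mathbf P_1$ be laws of $(X_i,\mathcal Y_i)_{i\le n}$ under which the $X_i$ are i.i.d. uniform. Let $\pi$ be the vector of ranks of the $X_i$, and let $\mathbf P_j^*$ be the law of $(\pi,\mathcal Y_1,\dots,\mathcal Y_n)$. For every test $T$, every $\gamma_1$ and every $\eta\in(0,1/2)$, there is a strictly decreasing function $q$ on $(0,1)$, equal to $(x^{-\gamma_1}-1)/\gamma_1$ near 0, such that $T$ applied to $(q(X_i),\mathcal Y_i)_{i\le n}$ satisfies*
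$$\mathrm E_1T-\mathrm E_0T\le\|\mathbf P_1^*-\mathbf P_0^*\|+8\eta.$$

**Proof.** Split $(0,1)$ into $U$ equal cells. Choose $U$ so large that, outside an event of probability at most $\eta$, the $X_i$ occupy a set $S$ of $n$ distinct cells that excludes the first.

Take positive integers $\nu_1<\dots<\nu_U$ and independent $\xi_u$, uniform on $[0,1/2]$. Put $q(x)=(x^{-\gamma_1}-1)/\gamma_1$ on the first cell, and $q(x)=-\nu_u-\xi_u-\eta x/n$ on cell $u\ge2$. This function is strictly decreasing.

For a set $H=\{H_1<\dots<H_n\}\subset\mathbb N$, let $\bar T_H(\pi,\mathcal Y)$ be the average over $\xi$ of $T((-H_{\pi_i}-\xi_i,\mathcal Y_i)_{i\le n})$. Outside the exceptional event, the average over $\xi$ of $T((q(X_i),\mathcal Y_i)_{i\le n})$ is within $2\eta$ of $\bar T_{H(S)}$, where $H(S)=\{\nu_u:u\in S\}$. Indeed, omitting $\eta x/n$ shifts each of $n$ independent uniform variables by at most $\eta/n$.

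Colour each $H$ by the finite vector $(\lfloor\eta^{-1}\mathrm E_j[\bar T_H\mid S]\rfloor)_{j,S}$. By Ramsey's theorem, the $\nu_u$ can be chosen so that all their $n$-subsets have the same colour. Fix one such subset $H^0$. For $j=0,1$, the average over $\xi$ of $\mathrm E_jT$ is then within $4\eta$ of $\mathrm E_j\bar T_{H^0}$. Since $\bar T_{H^0}$ depends only on $(\pi,\mathcal Y)$, the asserted inequality holds on average over $\xi$, and hence for some $\xi$. □

The variable $q(X_i)$ has a continuous distribution with extreme value index $\gamma_1$. By Lemma 1 and (9), it suffices to show that the ranks of the $X_i$ together with the values of the $Y_i$ have nearly the same law under $M_0^{\otimes n}$ as under the mixture of the $(M'_\zeta)^{\otimes n}$.

Condition on the observations with $X_i>\tau$ and on the $X$-order of the remaining $N$ observations. These have the same law under all hypotheses, and $e^bk/2\le N\le2e^bk$ with probability tending to one. List the remaining observations by increasing $X$. By Rényi's representation of order statistics, their values of $\log(Y/\tau)$ are distributed as
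$$Z_r-\sum_{j=r}^N E_j/j,\qquad r=1,\dots,N. \tag{10}$$
Here the $E_j$ are independent standard exponential variables. Given $\zeta$, the $Z_r$ are independent of each other and of the $E_j$, with law $f$ or $\mu_\zeta$.

Let $Q_m$ be the law of (10), mixed over $\zeta$, when $Z_r$ has law $f$ for $r\le m$ and law $\mu_\zeta$ for $r>m$. We have to bound $\|Q_N-Q_0\|$.

**A.3.**

The following estimate is the main step.

**Lemma 2** *Let $1\le m<m'\le N$, $K\ge1$ and $\alpha^2m'K\le1$. Put $\beta=\alpha^2(m')^{3/2}$. Then*
$$\|Q_{m'}-Q_m\|\le\frac1m+\frac{C(1+\log(m'/m))^2}{K^2}+e^{CK}\Big(\alpha\sqrt{m'K}+\omega e^{C\beta^2}\Big)^{1/2} \tag{11}$$
*with $\omega=\beta$. If $m'=N$ and $I$ is not a point, (11) also holds with $\omega=\alpha^2N$.*

**Proof.** Replace the atom in $\psi_\zeta$ by $\sigma(\cdot-\zeta)$, where $\sigma$ is a bounded probability density on $[-1,1]$. Our bounds will not depend on $\sigma$. The lemma then follows by letting $\sigma$ tend to $\delta_0$, because total variation is lower semicontinuous under weak convergence.

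Condition on the $E_j$ with $j\notin(m,m']$. For the first assertion, condition also on $\zeta$ and on the $Z_r$ with $r>m'$. What remains of (10) is a translate of $(Z_r+\Delta_r)_{r\le m'}$, where
$$\Delta_r=\sum_{j=r\vee(m+1)}^{m'}(1-E_j)/j.$$
Let $G=\{\max_r|\Delta_r|\le1,\ \sum_r\Delta_r^2\le K\}$. We have $(\mathrm E\Delta_r^4)^{1/2}\le C/(r\vee m)$. The inequalities of Kolmogorov, Minkowski and Markov therefore bound $\mathrm P(G^c)$ by the first two terms of (11).

Consider the sub-probability densities
$$p_i(v)=\mathrm E\Big[1_G\prod_{r\le m'}\big(f+i\alpha1_{\{r>m\}}\psi_\zeta\big)(v_r-\Delta_r)\Big],\qquad i=0,1.$$
Write $\langle\phi,\phi'\rangle=\int\phi\phi'/f$. Let $(\Delta',\zeta',G')$ be an independent copy of $(\Delta,\zeta,G)$, with $\zeta'=\zeta$ if we have conditioned on $\zeta$. By the Cauchy–Schwarz inequality and Fubini's theorem,
$$\Big(\int|p_1-p_0|\Big)^2\le\int\frac{(p_1-p_0)^2}{\prod_rf(v_r)}=\mathrm E\,1_G1_{G'}(\Pi_{11}-\Pi_{10}-\Pi_{01}+\Pi_{00}), \tag{12}$$
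where
$$\Pi_{ij}=\prod_{r\le m'}\big\langle(f+i\alpha1_{\{r>m\}}\psi_\zeta)(\cdot-\Delta_r),\ (f+j\alpha1_{\{r>m\}}\psi_{\zeta'})(\cdot-\Delta_r')\big\rangle.$$

Let $\bar\sigma(s)=\int\sigma(v)\sigma(v+s)dv$, which is a probability density. For $|u|,|u'|\le1$,
$$\begin{aligned}
|\langle f(\cdot-u),f(\cdot-u')\rangle-1|&\le C|uu'|,\\
|\langle\psi_\zeta(\cdot-u),f(\cdot-u')\rangle|&\le C|u'|,\\
|\langle\psi_\zeta(\cdot-u),\psi_{\zeta'}(\cdot-u')\rangle|&\le C+C\bar\sigma(\zeta-\zeta'+u-u').
\end{aligned}$$
The first bound follows from (8), since the expression inside the modulus equals $\langle f(\cdot-u)-f,f(\cdot-u')-f\rangle$. The other two use that $\int\psi_\zeta=0$, that $g$ is bounded, and that $f$ is Lipschitz and bounded below on compact sets.

Thus the $r$-th factor of $\Pi_{00}$ is at most $1+C|\Delta_r\Delta_r'|$. For $r>m$, the $r$-th factor of any $\Pi_{ij}$ differs from it by at most
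$$e_r=C\alpha(|\Delta_r|+|\Delta_r'|)+C\alpha^2+C\alpha^2\bar\sigma(\zeta-\zeta'+\Delta_r-\Delta_r').$$
On $G\cap G'$ we have $\sum|\Delta_r\Delta'_r|\le K$ and $\sum(|\Delta_r|+|\Delta'_r|)\le2\sqrt{m'K}$. Therefore
$$|\Pi_{ij}-\Pi_{00}|\le e^{CK}\Big(\prod_{r>m}(1+e_r)-1\Big)\le Ce^{CK}\big(\alpha\sqrt{m'K}+\Pi-1\big), \tag{13}$$
where
$$\Pi=\prod_{m<r\le m'}\big(1+C\alpha^2\bar\sigma(\zeta-\zeta'+\Delta_r-\Delta_r')\big).$$

As $r$ decreases, $\Delta_r-\Delta'_r$ is a random walk whose independent steps have characteristic functions $(1+s^2/j^2)^{-1}$, $j\le m'$. The density of a sum of $l$ steps is therefore at most
$$\frac1{2\pi}\int\frac{ds}{1+l(s/m')^2}=\frac{m'}{2\sqrt l}.$$
Expand $\Pi-1$ as a sum over $r_0>r_1>\dots>r_p$, $p\ge0$, and put $l_0=m'+1-r_0$ and $l_i=r_{i-1}-r_i$. Taking conditional expectations successively bounds the factor $\bar\sigma$ at $r_i$ by $m'/(2\sqrt{l_i})$.

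The first factor, with its coefficient $C\alpha^2$ and summed over $l_0$, contributes at most $C\beta$. If $\zeta,\zeta'$ are independent and $I$ is not a point, then $\zeta-\zeta'$ has a bounded density, and the contribution is also at most $C\alpha^2m'$. For the remaining factors we use
$$\sum_{l_1+\dots+l_p\le m'}\ \prod_il_i^{-1/2}\le\int_{s_i>0,\ \sum s_i\le m'}\prod_is_i^{-1/2}\,ds=\frac{(\pi m')^{p/2}}{\Gamma(1+p/2)}.$$
Since $\sum_{p\ge0}x^p/\Gamma(1+p/2)=e^{x^2}(1+\operatorname{erf}x)\le2e^{x^2}$, we obtain
$$\mathrm E\Pi-1\le C\omega e^{C\beta^2}.$$
Together with (12) and (13) this gives (11). □

**A.4.**

We now add up. Let $m_0\le N$, and suppose that $\beta_0=\alpha^2m_0^{3/2}$ is below a sufficiently small constant. Put $m_j=\lfloor2^{-j}m_0\rfloor$ and $\beta_j=\alpha^2m_j^{3/2}\le2^{-j}\beta_0$.

As long as $m_j>\alpha^{-1/2}$, apply Lemma 2 to $(m_{j+1},m_j)$, choosing $K$ so that the factor $e^{CK}$ in (11) equals $\beta_j^{-1/8}$. The expression under the square root is at most $2\sqrt{\beta_jK}$. Hence
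$$\|Q_{m_j}-Q_{m_{j+1}}\|\le 1/m_{j+1}+C/\log^2(1/\beta_j).$$
At the first $j$ with $m_j\le\alpha^{-1/2}$, use $\|Q_{m_j}-Q_0\|\le\alpha m_j$. Summation gives
$$\|Q_{m_0}-Q_0\|\le C/\log(1/\beta_0)+C\sqrt\alpha. \tag{14}$$

If $I$ is a point, take $m_0=N$. Then $\beta_0\le Cc^2$, and (14) is eventually below $\varepsilon$ if $c$ is small.

Otherwise take $m_0=\lceil N/\log k\rceil$. Then $\beta_0\le C/\log k$, so (14) tends to zero. For $\|Q_N-Q_{m_0}\|$ use the second assertion of Lemma 2 with $K=(\log\log k)^2$. Here $\beta^2\le Cc^4\log k$, so
$$\|Q_N-Q_{m_0}\|\le o(1)+k^{o(1)}\big(k^{-1/4}+k^{-1/2+Cc^4}\big)^{1/2}.$$
This tends to zero if $c$ is small. The lower bound is proved.

**B.**

We now analyse the test (7). Constants may depend on $\varepsilon,L,b,I$, but not on $F$, $M$ or $c'$. For a set $D$, write $\tilde D=\{(x,y):(\hat x,\hat y)\in D\}$.

**B.1.**

We first choose $R$ so that some admissible tube follows a given ray $y=xe^\zeta$, $\zeta\in I$. Let $\hat z(x)$ be the value of $\hat z$ at $(x,xe^\zeta)$.

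For $x,x'\in[e^{-b}\tau_0,t]$, the binomial variance formula gives
$$\mathrm E\big(\hat F_i(x)/x-\hat F_i(x')/x'\big)^2\le C|x-x'|/(tk).$$
Hence $\mathrm E1_{\Omega_1}|\hat z(x)-\hat z(x_j)|\le Cw$ for $x\in[x_j,x_{j+1}]$. By Markov's inequality there are an integer $R_2$ and an event $\Omega_2\subset\Omega_1$ of probability at least $1-2\varepsilon$ on which
$$\sum_{j<J}|\hat z(x_{j+1})-\hat z(x_j)|\le R_2Jw,\qquad \sum_j\int_{B_j}|\hat z(x)-\hat z(x_j)|\,dx\le R_2w\tau_0.$$
By (3) we also have $|\hat z(x)-\zeta|\le R_1Jw$ whenever $x$ or $\hat x$ lies in $[\tau_0,2\tau_0]$.

Put $R=R_1+3R_2+1$. The paths $u_j=\lfloor\hat z(x_j)/w\rfloor+v$ with integer $|v|\le2R_2$ satisfy
$$|u_1-\zeta/w|+\sum_{j<J}|u_{j+1}-u_j|\le RJ.$$
They are therefore admissible, and $\tilde D(u^+)$ does not meet the ray.

The $x\in B_j$, $j\le J$, with $|\hat z(x)-\hat z(x_j)|\le2R_2w$ have total measure at least $\tau_0/2$. Those with $\hat x\notin B_j$ have total measure at most $2JR_0t/\sqrt k=o(\tau_0)$. So one of the $4R_2+1$ paths satisfies
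$$\mathrm{Leb}\{x:(x,xe^\zeta)\in\tilde D(u)\}\ge\frac{\tau_0}{3(4R_2+1)}. \tag{15}$$

**B.2.**

Next we consider the continuous part $\Lambda_f=y^{-1}f(z)\,dx\,dy$. The number of admissible paths is at most $(|I|/w+2RJ+1)2^{(R+2)J}\le e^{CJ}$. The number of cells used in (7) is also at most $e^{CJ}$, and for large $n$ (3) applies to all of them.

Let $\tilde B_j=\{x:\hat x\in B_j\}$. On $\Omega_1$ its length lies between $\tau_0/(2J)$ and $2\tau_0/J$. For $x\in\tilde B_j$, the section of $\tilde D_{j,v}$ at $x$ is an interval of length
$$V=\hat F_2^{\leftarrow}(\hat xe^{(v+1)w})-\hat F_2^{\leftarrow}(\hat xe^{vw}).$$
Given the first subsample, $V$ is distributed as the $l$-th of $n_0$ uniform order statistics, where
$$l=n_0\hat xe^{vw}(e^w-1)+O(1)\asymp kw.$$
Bernstein's inequality for binomial variables gives $(\mathrm E|n_0V-l|^p)^{1/p}\le C(\sqrt{pl}+p)$ for $p\ge1$. Thus $W=V/(\hat xe^{vw})$ satisfies
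$$(\mathrm E|W-w|^{2J})^{1/(2J)}\le C\sqrt{Jw/k}=C\alpha_k.$$
By Minkowski's inequality, the average $\bar W_{j,v}$ of $W$ over $x\in\tilde B_j$ obeys the same bound. Markov's inequality and a union bound give an event $\Omega_3\subset\Omega_1$, of probability at least $1-2\varepsilon$, on which $|\bar W_{j,v}-w|\le C\alpha_k$ for all cells used.

By (3) and Condition 2, the density of $\Lambda_f$ on $\tilde D_{j,v}$ equals $(f(vw)+O(k^{-1/4}))/(\hat xe^{vw})$. Since $wk^{-1/4}\le\alpha_k$, on $\Omega_3$ we get
$$\Lambda_f(\tilde D_{j,v})=|\tilde B_j|\,\big(wf(vw)+O(\alpha_k)\big).$$
Replacing $v$ by $v+3RJ$ changes $wf(vw)$ by at most $Cw\sqrt{Jw}\le C\alpha_k$. Also $\alpha_k=o(w)$. Hence on $\Omega_3$, for all admissible $u$,
$$|\Lambda_f(\tilde D(u))-\Lambda_f(\tilde D(u^+))|\le Ct\alpha_k,\qquad \Lambda_f(\tilde D(u))+\Lambda_f(\tilde D(u^+))\le Ctw. \tag{16}$$

**B.3.**

Condition on the first two subsamples. Then $S_u=\hat N(D(u))-\hat N(D(u^+))$ is a sum of $n_0$ i.i.d. variables with values in $\{-1,0,1\}$.

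Under $\mathcal H_0(L\alpha_k)$ and on $\Omega_3$, Condition 1 and (16) show that $S_u$ has mean at most $Ck\alpha_k$ and variance at most $Ckw$. By (6), $k\alpha_k^2/w=J$. For fixed large $M$ and all large $n$, Bernstein's inequality bounds the conditional probability of (7) by
$$e^{CJ}e^{-M^2J/C}.$$
Choose $M$ so that this is at most $\varepsilon$.

Under $\mathcal H_1(c'\alpha_k,L\alpha_k)$ and on $\Omega_2\cap\Omega_3$, take the path in (15). If the atom has mass $a$, then $S_u$ has mean at least $ka/C-Ck\alpha_k$ and variance at most $Ck(w+a)$. For large $c'$, Chebyshev's inequality gives
$$\mathrm P\{S_u\le Mk\alpha_k\}\le\frac{C(w+a)}{ka^2}\le\frac C{(c')^2}+o(1).$$
The two error probabilities thus eventually sum to at most $8\varepsilon$. Since $\varepsilon$ was arbitrary, Theorem 2 follows. □

## 4 Proof of Theorem 3

**A.**

For the upper bounds we use the ranks in the whole sample. Statement (3) holds in dimension $d$, in the maximum norm, with the same proof. Among the observations with $\hat x_1\in[\tau_0,2\tau_0]$, let $S$ be the largest number whose $\hat z$ lies in one ball of radius $R_1/\sqrt k$ centred in $I$. On $\Omega_1$, their true directions lie in one of $\mathcal N$ fixed cubes of side $6R_1/\sqrt k$. Here $\mathcal N=1$ if $I$ is a point, and $\mathcal N\le Ck^{(d-1)/2}$ otherwise.

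Let $\alpha_k$ now denote the boundary claimed in Theorem 3. On $[0,t]^d$ write $P=(P\wedge\Lambda)+(P-\Lambda)^+$. Under $\mathcal H_0(L\alpha_k)$, the second part produces at most $Lk\alpha_k$ observations in expectation. The probability that the first part puts $m$ or more observations in one of the cubes is at most
$$\mathcal N\,(Ck^{(3-d)/2})^m/m!\,.$$
This tends to zero for $d\ge4$ with $m=4$, and for $d=3$ with $m=\lceil2\log k/\log\log k\rceil$. If $d=3$ and $\mathcal N=1$, it is small for a large constant $m$. In every case $S\le Ck\alpha_k$ with probability at least $1-3\varepsilon$.

Under the alternative, on $\Omega_1$, $S$ is at least a binomial count whose mean is bounded below by (5). The upper bounds follow.

**B.**

For the lower bounds, construct $M_0$ and $M'_\zeta$ as in A.1 of Section 3, using products of the normal densities and products of the densities $g$. Now $y_0\ge1/d$. The marginals of both measures agree with Lebesgue measure on $[0,t]$. So if $X$ has law $M_0$ or $M'_\zeta$, the law of $-X$ belongs to $\mathcal H_0(0)$ or $\mathcal H_1(\alpha,0)$. Since $n\|M'_\zeta-M_0\|\le Ck\alpha$, the lower bound $1/k$ follows.

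There remains the case where $d=3$ and $I$ is a cube. Let $\alpha=c\log k/(k\log\log k)$, $p=\alpha\tau$ and $\ell=\lceil\log k\rceil$. Let $U_\zeta$ be the uniform law on the segment $\{z=\zeta,\ x_1\le\tau\}$. The squared Hellinger distance between $M'_\zeta$ and $(1-p)M_0+pU_\zeta$ is at most $C\alpha^2\tau=o(1/n)$. We may therefore use the latter law, and we call the observations from $U_\zeta$ *planted*.

**B.1.**

Under the alternative we distort the marginals at random. Put $H=\tau/\ell^3$ and $\eta=k^{-1/2}\ell^{-6}$. Cover $[0,e^b\tau]$ by $\lceil e^b\ell^3\rceil$ consecutive intervals of length $H$. On each interval let $T_i(x)-x$ be a trapezoid that vanishes at both ends and has ramps of length $H/\ell^2$. The heights are uniform on $[-\eta\tau,\eta\tau]$ and independent over the intervals and over $i=1,2,3$. Elsewhere let $T_i(x)=x$. Then
$$|T_i'(x)-1|\vee|T_i(x)/x-1|\le\eta\ell^5=\frac1{\ell\sqrt k}.$$
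Applying $T=(T_1,T_2,T_3)$ preserves the copula, and each $T_i$ is linear near 0. Hence, for $X$ with law $M'_\zeta$, the law of $-T(X)$ is still in $\mathcal H_1(\alpha,0)$.

The map $T$ moves only points with $\min_ix_i\le C\tau$. There $M_0$ has density $\lambda(x)=f(z)/(x_2x_3)$, and since $f$ is normal,
$$\Big|\log\frac{\lambda(Tx)\prod_iT_i'(x_i)}{\lambda(x)}\Big|\le\frac{C(1+|z|)}{\ell\sqrt k}.$$
The $z$-marginal of $M_0$ on this region is at most $C\tau e^{|z|}f(z)dz$. So the squared Hellinger distance between $M_0$ and its image under $T$ is at most $C\tau/(k\ell^2)=o(1/n)$. At a cost $o(1)$ in total variation, we may leave the non-planted observations undistorted.

With probability tending to one, the number $\nu$ of planted observations is at most $m=2np=o(\ell)$. Outside a further event of probability $O(m^2/\ell^3+m/\ell^2)=o(1)$, they all have $x_1\ge H$, and in each coordinate they lie on the flat parts of distinct trapezoids. Their displacements are then independent and uniform on $[-\eta\tau,\eta\tau]^3$.

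Up to $o(1)$, the planted observations are thus i.i.d. with the law $\tilde U_\zeta$ obtained by conditioning $U_\zeta$ on $x_1\ge H$ and adding such a displacement.

**B.2.**

The law $\tilde U_\zeta$ has Lebesgue density at most $C/(\eta^2\tau^3)$. On its support, $|z-\zeta|\le C\eta\ell^3\le k^{-1/2}$ and $\lambda\ge1/(C\tau^2)$. Thus $\phi_\zeta=d\tilde U_\zeta/dM_0\le Cn\ell^{12}$.

Let $\zeta,\zeta'$ be independent and uniform on $I$. Then $A=\int\phi_\zeta\phi_{\zeta'}dM_0$ is at most $Cn\ell^{12}$, and it vanishes outside an event of probability at most $C/k$.

Given $\nu\le m$, let $\mathcal S,\mathcal S'$ be independent uniform $\nu$-subsets of $\{1,\dots,n\}$. We have $\mathrm P\{|\mathcal S\cap\mathcal S'|=j\}\le\binom\nu j(\nu/n)^j$. With the convention $0^0=1$, the chi-square divergence of the mixture from $M_0^{\otimes n}$ is
$$\mathrm EA^{|\mathcal S\cap\mathcal S'|}-1\le\frac Ck(1+C\nu\ell^{12})^\nu\le\frac Ck(C\ell^{13})^m=k^{-1+26e^bc+o(1)}.$$
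This tends to zero for small $c$, which completes the proof. □

## 5 An application

We return to $d=2$ and replace Condition 1 by a second order condition that does not involve $k$. For given $\rho,L_0>0$, assume
$$|P(A)-\Lambda(A)|\le L_0s^{1+\rho}\quad\text{for all Borel } A\subset[0,s]^2,\ 0<s\le1/2. \tag{17}$$
The detection boundary is defined as in (2), with (17) as the bias condition in both inequalities.

**Corollary** *Under (17) and with unrestricted marginals, the detection boundary is*
$$n^{-3\rho/(4\rho+3)}\ \text{ if $I$ is a point},\qquad \Big(\frac{\log n}{n^3}\Big)^{\rho/(4\rho+3)}\ \text{ otherwise}.$$
*If the marginals satisfy (4) for all $x\le1/2$, it is $n^{-\rho/(\rho+1)}$ in both cases.*

**Proof.** Let $\alpha_k$ be the boundary of Theorem 2 or Theorem 1, respectively. Choose $k$ such that $(k/n)^\rho\asymp\alpha_k$ and $L_0(k/n)^\rho\le L\alpha_k$. Then $\alpha_k$ has the stated order, and (17) implies Condition 1 with $\kappa=L\alpha_k$. This gives the upper bounds.

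For the lower bounds, note that $P_0=\Lambda_0$ on $[0,1/2]^2$. The measure $P_\zeta-\Lambda_\zeta$ vanishes on $[0,s]^2$ for $s\le\tau$, and has total variation at most $C\alpha s$ there for $\tau<s\le1/2$. With $\alpha=c\alpha_k$ and $c$ small, both laws therefore satisfy (17). □

For $\rho=1$, the rate of Drees and Huang (1998) for the stable tail dependence function is $n^{-1/3}$. An atom in an unknown direction can be detected from the ranks down to mass of order $n^{-3/7}(\log n)^{1/7}$, and with unrestricted marginals no test goes further. With exact generalised Pareto tails the order is $n^{-1/2}$.
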